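# A Necessary and Sufficient Condition for Distribution-Dependent Learning from Exchangeable Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which error bounds can be guaranteed for exchangeable examples in terms of their marginal distribution. Up to a factor $1+\eta$ in the error and $O(1/\eta)$ in the sample size, they are the bounds that survive a test on random labels. We also find the order of the optimal error for a given hypothesis space and marginal, and show that the known sufficient conditions for distribution-dependent and polynomial learnability are, in this setting, necessary.

## 1 Introduction

In Valiant's model [20], a hypothesis space can be learned under all distributions at once exactly when its VC dimension is finite [4]. Much later work gives bounds that depend on the distribution. Anthony and Shawe-Taylor [2], extending [3], showed that polynomially many examples suffice if the VC dimension is at most $k$ outside a set of probability $O(k^{-\beta})$. Margin bounds and oracle inequalities have the same shape: an expectation plus a complexity term. This paper asks which bounds of this shape can be achieved, and whether anything other than VC dimension can lie behind them.

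The natural setting turns out to be that of exchangeable examples with a given marginal. In Section 4 we show that random labels are the only obstruction, with arbitrary noise allowed, and that up to constant factors every achievable bound is a VC bound. In Section 5 we show that the optimal error for a space $H$ and marginal $\mu$ has order
$$\inf_S\{1-\mu(S)+\mathrm{VCdim}(H|S)/n\},$$
up to an additive $O(1/n)$, and we prove converses to the theorems of [2] and [3].

## 2 The prediction framework

The example space $X$ is countable or Euclidean, and $Z=X\times\{0,1\}$ is the set of *labelled examples*. Sets and functions are Borel unless we say otherwise. A *sample* of length $n$ is a sequence $\mathbf z\in Z^n$ with entries $z_i=(x_i,y_i)$. Deleting its $i$th entry gives $\mathbf z_{-i}$.

A *learner* $A$ receives a sample and a point of $X$, and returns the probability with which it predicts the label 1. We do not consider running time. The *leave-one-out count* of $A$ is
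$$\mathrm{loo}_A(\mathbf z)=\sum_{i=1}^n|A(\mathbf z_{-i},x_i)-y_i|.$$

A random sample is *exchangeable* if its law is unchanged by permuting the entries. Its *marginal* is the law of one entry. The *error* of $A$ on such a sample is the probability that it mispredicts the last label, given the other examples. Averaging $A$ over the orderings of its input does not change this error, so we assume that learners ignore the order. The error is then $\mathbf E\,\mathrm{loo}_A(\mathbf z)/n$. For independent entries with law $P$ we denote it by $\mathrm{er}_n(A,P)$.

A typical exchangeable sample is obtained by choosing a distribution at random and then drawing independent examples from it. This describes a population that is known as a whole, while the data come from one unknown group within it. Pestov [18] studied distribution-free learning from exchangeable examples.

A *hypothesis space* $H$ is a non-empty set of functions $X\to\{0,1\}$. A sample is *consistent* with $H$ if some $h\in H$ gives all its labels. As in [2], hypothesis spaces are assumed universally separable. In particular, some countable $H_0\subseteq H$ gives the same labellings as $H$ to every finite set.

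## 3 Bounds from the VC dimension

A finite set is *shattered* if $H$ gives it every possible labelling. For $S\subseteq X$, the supremum of the sizes of the shattered subsets of $S$ is denoted by $\mathrm{VCdim}(H|S)$. It is subadditive in $S$. Sauer's lemma [19] says that a space of VC dimension at most $d$ gives at most $\sum_{i\le d}\binom ki$ labellings to $k$ points.

**Theorem 3.1 (Haussler, Littlestone and Warmuth [12])** *For every $H$ there is a learner $A$ such that $\mathrm{loo}_A(\mathbf z)\le\mathrm{VCdim}(H|\{x_1,\dots,x_n\})$ whenever $\mathbf z$ is consistent with $H$.*

Suppose that $\mathbf z$ is exchangeable and consistent with $H$, and that $x_1$ has law $\mu$. By subadditivity, this learner has error at most
$$1-\mu(S)+\frac{\mathrm{VCdim}(H|S)}{n}\tag{1}$$
for every $S$.

We recall some terminology from [2]. The space $H$ is *$\mu$-learnable* if there is a sample size $m_0(\epsilon,\delta)$ with the following property. For every target in $H$, with probability at least $1-\delta$, all hypotheses agreeing with the target on $m_0$ independent examples from $\mu$ have error less than $\epsilon$. It is *polynomially $\mu$-learnable* if $m_0$ can be taken polynomial in $1/\epsilon$ and $\ln(1/\delta)$. It is *dd-learnable* if it is $\mu$-learnable for every $\mu$.

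**Definition 3.2** *$H$ has $X\sigma$-finite dimension if $X$ is a countable union of sets, not necessarily Borel, on each of which $H$ has finite VC dimension. It has polynomial $X\sigma$-finite dimension with respect to $\mu$ if $X$ is the union of an increasing sequence $S_k$ with $\mathrm{VCdim}(H|S_k)\le k$ and $1-\mu(S_k)=O(k^{-\beta})$ for some $\beta>0$.*

**Theorem 3.3 ([3], [2])** *The first of these conditions implies that $H$ is dd-learnable. The second implies that $H$ is polynomially $\mu$-learnable.*

## 4 Distribution-dependent error bounds

A *loss* is any function $\ell:Z\to[0,\infty]$. A *penalised family* $\mathcal F$ is a set of pairs $(\ell,p)$, where $\ell$ is a loss and $p\in[0,\infty]$. It proposes the error bound
$$\inf_{(\ell,p)\in\mathcal F}\Big\{\int\ell\,dP+\frac pn\Big\}.$$
Call a family *admissible* if it is countable or $X$ is countable. This is needed only to make our learners measurable.

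**Definition 4.1** *$\mathcal F$ is sound if, for all $k\ge1$ and all $x_1,\dots,x_k\in X$, not necessarily distinct,*
$$\mathbf E\inf_{(\ell,p)\in\mathcal F}\Big\{\sum_{i=1}^k\ell(x_i,y_i)+p\Big\}\ge\frac k2,$$
*where $y_1,\dots,y_k$ are independent fair bits.*

Thus a sound family does not promise to predict coin tosses. Soundness concerns uniformly random labels only. To use it for other label distributions, we find uniformly random bits inside an arbitrary random vector.

For a random element $V$ of $\{0,1\}^n$, let
$$e_i(V)=\sum_{\{v,v'\}}\min\{\Pr(V=v),\Pr(V=v')\},$$
where the sum is over pairs differing only in coordinate $i$. This is the least probability of error in guessing $V_i$ from the other coordinates. The next proof turns the shifting operation, used in [11] to bound the density of one-inclusion graphs, into a coupling.

**Lemma 4.2** *Every random $Y\in\{0,1\}^n$ can be coupled with a random set $I\subseteq\{1,\dots,n\}$ so that:*

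1. *given $I$, the bits $Y_i$ $(i\in I)$ are independent and fair;*
2. *$\Pr(i\in I\mid Y)\le1/2$ for every $i$;*
3. *$\Pr(i\in I)\ge e_i(Y)$ for every $i$.*

**Proof:** We construct a Markov chain $V^0=Y,V^1,\dots,V^n$, in which step $i$ alters only coordinate $i$. Suppose that $v,v'$ differ only in that coordinate and have probabilities $a,b$ under $V^{i-1}$. From $v$, set the coordinate to 1 with probability $\min(a,b)/(2a)$. From $v'$, set it to 1 with probability $\min(a,b)/(2b)$. Otherwise set it to 0. States of probability zero may be ignored.

After this step, the member of the pair with $i$th coordinate 1 has probability $\min(a,b)$, received in equal parts from $v$ and $v'$. The other member has probability $\max(a,b)$. Let $I=\{i:V^n_i=1\}$. Since $V^n_i=V^i_i$, property 2 is immediate.

The variables $V^i,\dots,V^n$ carry the same information as $I,Y_{i+1},\dots,Y_n$. By the Markov property, the law of $V^{i-1}$ given these variables depends only on $V^i$. When $V^i_i=1$, this law is uniform on the relevant pair. Since $V^{i-1}_i=Y_i$, the bit $Y_i$ is fair given $I,Y_{i+1},\dots,Y_n$ whenever $i\in I$. This proves property 1.

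Finally, $\Pr(i\in I)=e_i(V^{i-1})$, so it suffices to show that a step $j<i$ cannot decrease $e_i$. Fix all coordinates except $i$ and $j$. Let the probabilities be $a,b$ when coordinate $i$ is 0, and $c,d$ when it is 1, each pair listed in order of coordinate $j$. Step $j$ changes their contribution to $e_i$ from
$$\min(a,c)+\min(b,d)$$
to
$$\min\{\max(a,b),\max(c,d)\}+\min(a,b,c,d).$$
The smaller of the old terms equals the second new term, and the larger is at most the first. Property 3 follows. $\square$

**Theorem 4.3** *Let $\mathcal F$ be an admissible penalised family. If some learner satisfies $\mathrm{loo}_A(\mathbf z)\le\inf_{\mathcal F}\{\sum_i\ell(z_i)+p\}$ on all samples, then $\mathcal F$ is sound. Conversely, if $\mathcal F$ is sound, there is a learner satisfying*
$$\mathrm{loo}_A(\mathbf z)\le\inf_{(\ell,p)\in\mathcal F}\Big\{\sum_i\ell(z_i)+2p\Big\}\tag{2}$$
*on all samples. Its error on any exchangeable sample of length $n$ and marginal $P$ is at most $\inf_{\mathcal F}\{\int\ell\,dP+2p/n\}$.*

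**Proof:** On $k$ independent fair labels, every learner has expected leave-one-out count $k/2$. This gives the first assertion.

For the converse, fix $x_1,\dots,x_n$ and let $\Psi(y)$ be the right side of (2). A *strategy* $a$ specifies numbers $a_i(y_{-i})\in[0,1]$. Its cost
$$C(a,y)=\sum_i|a_i(y_{-i})-y_i|$$
is affine in $a$. We seek a strategy with $C(a,y)\le\Psi(y)$ for all $y$. For a random labelling $Y$, the least expected cost is $\sum_ie_i(Y)$. By the minimax theorem, it is therefore enough to prove
$$\sum_ie_i(Y)\le\mathbf E\,\Psi(Y)$$
for every $Y$ supported where $\Psi$ is finite.

Fix $\delta>0$. For each such labelling $y$, choose $(\ell_y,p_y)\in\mathcal F$ within $\delta$ of the infimum defining $\Psi(y)$. Take $I$ from Lemma 4.2. By property 1, soundness applies conditionally on $I$ to the points $x_i$ $(i\in I)$. Using property 2 for the second inequality, we obtain
$$\frac12\mathbf E|I|\le\mathbf E\Big[\sum_{i\in I}\ell_Y(x_i,Y_i)+p_Y\Big]\le\mathbf E\Big[\frac12\sum_{i=1}^n\ell_Y(x_i,Y_i)+p_Y\Big].$$
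Property 3 now gives $\sum_ie_i(Y)\le\mathbf E|I|\le\mathbf E\,\Psi(Y)+\delta$. Let $\delta$ tend to zero.

The suitable strategies form a non-empty compact convex set. Choose its unique point of least Euclidean norm. This choice is a Borel function of the values of $\Psi$, and it commutes with permutations of the sample. Hence $A(\mathbf z_{-i},x_i)=a_i(y_{-i})$ defines a learner satisfying (2). Taking expectations gives the last assertion. $\square$

The closest earlier result is Cover's [5]. He showed that a mistake bound for $n$ bits, which changes by at most 1 when a bit is flipped, is achievable exactly when its average is at least $n/2$. Foster, Rakhlin and Sridharan [8] give related conditions for online oracle inequalities. Dughmi, Kalayci and York [6] relate the worst-case excess leave-one-out count to a Rademacher average. Theorem 4.3 needs no Lipschitz or boundedness condition, and this allows it to give fast rates. We give two examples.

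**Example 1:** Let $H$ have VC dimension $d$. For $h\in H_0$, let $\ell_h(x,y)$ be 0 if $h(x)=y$ and $\infty$ otherwise, and give it penalty $d/2$. The family is sound, since the expectation in Definition 4.1 is infinite unless the points are distinct and shattered. Theorem 4.3 returns the bound $\mathrm{loo}_A\le d$ of [12].

The factor 2 in (2) cannot be reduced. Let $X$ be countably infinite and let $H$ consist of the empty set and the singletons, so that $d=1$. On $n$ distinct points, the leave-one-out counts of the $n+1$ consistent labellings sum to at least $n$, for any learner.

**Example 2:** Let $F$ be a countable set of functions $X\to[0,1]$. Put $\ell_f(x,y)=|f(x)-y|$ and $\Phi=\inf_f\sum_i\ell_f(z_i)$. Assume the Rademacher bound
$$\mathbf E\,\Phi\ge k/2-\sqrt{dk}$$
for fair labels on any $k$ points. Consider the pairs $((1+t)\ell_f,\ 4d+4d/t)$, for $f\in F$ and rational $t>0$. The infimum in Definition 4.1 is $\Phi+4\sqrt{d\Phi}+4d$.

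If $k\le16d$, then $4d\ge\sqrt{dk}$. Otherwise $\mathbf E\,\Phi\ge k/4$, and $\Phi\le k$ gives $\mathbf E\sqrt\Phi\ge\sqrt k/4$. In both cases the family passes the test. Theorem 4.3 gives $\mathrm{loo}_A\le\Phi+6\sqrt{d\Phi}+8d$. By Jensen's inequality, the error is at most
$$\lambda+6\sqrt{\frac{\lambda d}{n}}+\frac{8d}{n},\qquad\lambda=\inf_{f\in F}\int\ell_f\,dP.$$

For a VC class, $d$ may be taken proportional to the VC dimension [16]. Empirical risk minimisation loses a logarithmic factor in that case [9], and the optimal rate was obtained recently, with high probability, by Mathiasen, Qian and Zhivotovskiy [17]. The argument here covers real-valued classes as well. For instance, let $F$ consist of the functions $1/2+\langle w,x\rangle/(2\gamma)$, clipped to $[0,1]$, with $w$ rational and $|w|,|x|\le1$. The contraction principle [16] gives $d=1/(4\gamma^2)$. The error is then at most
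$$\lambda+3\sqrt{\lambda/(\gamma^2n)}+2/(\gamma^2n),$$
without the logarithmic factors of the uniform margin bound in [15].

We now turn to arbitrary bounds at a single sample size, with no penalty singled out. The loss of one additional example takes the place of the penalty.

**Definition 4.4** *For $m>0$, a family $L$ of losses is $m$-sound if $\{(\ell,m\ell(z)):\ell\in L\}$ is sound for every $z\in Z$. We write $B_L(P)=\inf_{\ell\in L}\int\ell\,dP$.*

**Theorem 4.5** *Let $B$ be any real function on the distributions on $Z$, and let $0<\eta<1$.*

*(a) Suppose that some learner has error at most $B(P)$ on every exchangeable sample of length $n$ and marginal $P$, for every $P$. Then $B\ge B_L$ for some $n$-sound family $L$.*

*(b) If $L$ is admissible and $m$-sound, and $N\ge1+2m/\eta$, then some learner has error at most $(1+\eta)B_L(P)$ on every exchangeable sample of length $N$ and marginal $P$, for every $P$.*

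*(c) If $L$ is any family of losses and some learner satisfies $\mathrm{er}_n(A,P)\le B_L(P)$ for every $P$, then $(1-\eta)^{-1}L$ is $(n/\eta)$-sound.*

**Proof:** (a) Let $A$ be the learner. Let $L$ consist of all losses such that $\mathrm{loo}_A(\mathbf z)\le\sum_i\ell(z_i)$ throughout $Z^n$.

To check soundness for $k\le n$ randomly labelled points, append $n-k$ copies of $z$. The first $k$ terms of $\mathrm{loo}_A$ have total expectation $k/2$, and the copies contribute at most $n\ell(z)$ to the loss. For $k>n$, the sum $\sum_{i\le k}\ell(x_i,y_i)$ is $k/n$ times the average of the sums over $n$-element sets of indices. The infimum of each of these has expectation at least $n/2$. So $L$ is $n$-sound.

We use Kellerer's duality theorem [14]. For bounded Borel $f$ on $Z^n$, the supremum of $\int f$ over laws with all marginals $P$ equals the infimum of $\sum_i\int g_i\,dP$, over integrable $g_i:Z\to(-\infty,\infty]$ with $f(\mathbf z)\le\sum_ig_i(z_i)$ everywhere.

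Take $f=\mathrm{loo}_A$. This function is symmetric, so the supremum may be restricted to exchangeable laws, and is at most $nB(P)$. For any such $g_i$, put $\ell=\frac1n\sum_ig_i$. Averaging over permutations gives $f(\mathbf z)\le\sum_i\ell(z_i)$, and constant samples show that $\ell\ge0$. Hence $\ell\in L$, and $B_L(P)\le B(P)$.

(b) For each $z$, let $A_z$ be the learner given by Theorem 4.3 for the penalties $m\ell(z)$. It depends measurably on $z$. Let $A$ pick one of its $N-1$ examples $z$ at random and run $A_z$ on the others. For every $\ell\in L$,
$$\mathrm{loo}_A(\mathbf z)=\frac1{N-1}\sum_{j=1}^N\mathrm{loo}_{A_{z_j}}(\mathbf z_{-j})\le\Big(1+\frac{2m}{N-1}\Big)\sum_{i=1}^N\ell(z_i).$$
Take expectations.

(c) We use a heavy point, as in [7]. Fix $z$ and $x_1,\dots,x_k$, and put $\theta=\min(1,\eta k/n)$. For fair labels $y$, let $P_y$ produce $z$ with probability $1-\theta$, and otherwise produce $(x_i,y_i)$ for a uniformly chosen index $i$.

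With probability $\theta(1-\theta/k)^{n-1}\ge\theta(1-\eta)$, the last example has an index not used earlier. Its label is then independent of everything the learner sees. Therefore $\mathbf E\,B_L(P_y)\ge\theta(1-\eta)/2$. Multiply by $k/\theta$ and use $k(1-\theta)/\theta\le n/\eta$ to obtain
$$\mathbf E\inf_{\ell\in L}\Big\{\sum_{i=1}^k\ell(x_i,y_i)+\frac n\eta\,\ell(z)\Big\}\ge(1-\eta)\frac k2.\qquad\square$$

Parts (a) and (b) characterise the achievable guarantees, with no measurability proviso when $X$ is countable. Minimax error over any set of marginals is included: take $B$ constant on that set and equal to 1 elsewhere. By (c) and (b), an admissible bound $B_L$ achieved for independent examples can also be achieved for all exchangeable ones, within a factor $(1+\eta)/(1-\eta)$, from $O(n/\eta^2)$ examples.

Up to constants, soundness is a condition on VC dimension. Regard each set $\{\ell\le1/4\}$ as a partial concept in the sense of [1]. Let $D_L(z,s)$ be the supremum of the $k$ for which some $x_1,\dots,x_k$ have the following property: for every labelling $y$, some $\ell\in L$ has $\ell(z)\le s$ and $\ell(x_i,y_i)\le1/4$ for all $i$. Put $D_L(z,s)=0$ if there is no such $k$.

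**Proposition 4.6** *If $L$ is $m$-sound, then $D_L(z,s)\le4ms$ for all $z$ and all $s\ge0$. Conversely, these inequalities imply that $64L$ is $m$-sound.*

**Proof:** For $k$ points as above, soundness gives $k/4+ms\ge k/2$. This is the first assertion.

For the converse, fix $z$ and $x_1,\dots,x_k$. Call $y$ *cheap* if some $\ell\in L$ satisfies
$$\sum_i\ell(x_i,y_i)+m\ell(z)<k/64.$$
Then $\ell(z)\le k/(64m)$, and the set $J=\{i:\ell(x_i,y_i)>1/4\}$ has at most $k/16$ elements. For fixed $J$, the restrictions of such labellings to the complement of $J$ have VC dimension at most $k/16$. By Sauer's lemma, the number of cheap labellings is at most
$$2^{\lfloor k/16\rfloor}\Big(\sum_{i\le k/16}\binom ki\Big)^2.$$
This equals 1 for $k<16$. Otherwise it is at most $2^{0.74k}$, by the entropy bound on binomial sums. Thus at most half the labellings are cheap, and the expected infimum is at least $k/128$. $\square$

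## 5 Polynomial learnability

We return to a hypothesis space $H$ and a distribution $\mu$ on $X$. Let $M_n(\mu)$ be the minimax error over exchangeable samples of length $n$ that are consistent with $H$ and in which $x_1$ has law $\mu$. In the picture of Section 2, each group may have its own target. Let $r_n(\nu)$ be the minimax error over targets in $H$ when the points are independent with a law $\nu$ known to the learner. Define
$$\tau(k)=\inf\{1-\mu(S):\mathrm{VCdim}(H|S)\le k\},\qquad K_n(\mu)=\min_{k\ge1}\Big\{\tau(k)+\frac kn\Big\}.$$

We need two lemmas. Write $U_T$ for the uniform distribution on a finite set $T$.

**Lemma 5.1** *If $k\ge2$ and $0<\theta\le\tau(k-1)$, there is a random shattered set $T$ of size $k$ with $\theta\,\mathbf E\,U_T\le\mu$.*

**Proof:** Each assignment $y\mapsto h_y$ from $\{0,1\}^k$ to $H_0$ defines disjoint sets
$$G_i=\{x:h_y(x)=y_i\text{ for all }y\}\qquad(1\le i\le k).$$
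The shattered $k$-tuples are exactly the points of the countably many boxes $G_1\times\dots\times G_k$.

Process these boxes in turn, starting with the measure $\mu'=\mu$. At each box put $t=\min_i\mu'(G_i)$, and mark a side attaining the minimum. If $t>0$, subtract $t\sum_i\mu'(\cdot\mid G_i)$ from $\mu'$. The remainder is non-negative and vanishes on the marked side. The subtracted measure is $kt\,\mathbf E\,U_T$, where $T$ has one point drawn from each $\mu'(\cdot\mid G_i)$.

Let $\sigma\le\mu$ be the sum of the subtracted measures, and let $W$ be the union of the marked sides. Then $\sigma(W)=\mu(W)$. Every shattered $k$-set meets $W$, so $\sigma(X)\ge\mu(W)\ge\tau(k-1)\ge\theta$. Choose a box with probability proportional to the mass subtracted there, and then choose $T$ as above. This gives $\mathbf E\,U_T=\sigma/\sigma(X)\le\mu/\theta$. $\square$

**Lemma 5.2** *Let $y$ be uniform on $\{0,1\}^u$. Let $a\in[0,1]^u$ be chosen, depending on $y$, from a fixed list of $2^b$ vectors. Then $\mathbf E\sum_i|a_i-y_i|\ge u/4-b/2$.*

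**Proof:** For fixed $a$, the variable $\xi_a=u/2-\sum_i|a_i-y_i|$ is a sum of independent symmetric terms of size at most $1/2$. Hence $\mathbf E\,e^{2\xi_a}\le e^{u/2}$. Summing over the list and applying Jensen's inequality gives $\mathbf E\max_a\xi_a\le u/4+(b\ln2)/2$. $\square$

**Theorem 5.3** *For every $H$, $\mu$ and $n$,*
$$\frac1{44}\Big(K_n(\mu)-\frac{14}n\Big)\le M_n(\mu)\le K_n(\mu).$$
*Moreover, $\mu$ is the mean of a random distribution $\nu$ such that the same lower bound holds for $r_n(\nu)$, for every value of $\nu$.*

**Proof:** The upper bound is (1). For the lower bound, let $k\ge1$ be least such that $\tau(k)\le k/n$. Then $K_n(\mu)\le2k/n$, and there is nothing to prove unless $k>7$.

Put $\theta=(k-1)/n<\tau(k-1)$ and take $T$ from Lemma 5.1. Draw a point $w$ with law $(\mu-\theta\,\mathbf E\,U_T)/(1-\theta)$, and set
$$\nu=\theta U_T+(1-\theta)\delta_w.$$
Then $\mathbf E\,\nu=\mu$. Label $T$ with fair bits, and take as target the first member of $H_0$ giving these labels. Independent examples from $\nu$, labelled by this target, form a sample of the kind allowed in $M_n(\mu)$.

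Fix $T$ and $w$. Let $u$ be the number of points of $T$ absent from the first $n-1$ examples. Each point of $T\setminus\{w\}$ has mass at most $1/n$, so $\mathbf E\,u\ge(k-1)/e$. Condition on the training points and on the labels of those lying in $T$. The only further information available to the learner is the label of $w$, so Lemma 5.2 applies with $b=1$. Every point of $T$ has mass at least $1/(2n)$. The error is therefore at least
$$\frac1{2n}\Big(\frac{k-1}{4e}-\frac12\Big)\ge\frac{k-7}{22n}\ge\frac1{44}\Big(K_n(\mu)-\frac{14}n\Big).$$
This holds for every learner and every $\nu$, which proves both assertions. $\square$

If $\tau(k)$ has order $k^{-\beta}$, the optimal error has order $n^{-\beta/(1+\beta)}$, and the optimal sample size has order $\epsilon^{-1-1/\beta}$. The sample size obtained in [2] exceeds this only by a factor of order $\ln(1/\epsilon)$.

The last assertion of the theorem also limits what can be proved for independent examples. If $r_n(\nu)\le\int\phi\,d\nu$ for all $\nu$, then averaging shows that $\int\phi\,d\mu$ is at least the lower bound above. So no bound expressed through tails or moments in this way improves on (1), beyond a constant factor and a term $O(1/n)$.

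We can now prove the converse to the theorem of Anthony and Shawe-Taylor.

**Theorem 5.4** *The following are equivalent.*

1. *The restriction of $H$ to some set of $\mu$-measure 1 has polynomial $X\sigma$-finite dimension with respect to $\mu$.*
2. *$M_n(\mu)=O(n^{-\beta})$ for some $\beta>0$.*
3. *Whenever $\nu$ is a random distribution with mean $\mu$, the space $H$ is almost surely polynomially $\nu$-learnable.*

*If they fail, $\mu$ is the mean of a random distribution $\nu$ for no value of which is $r_n(\nu)=O(n^{-\beta})$ with $\beta>0$.*

**Proof:** Condition 1 is equivalent to polynomial decay of $\tau$. One direction is immediate. For the other, choose sets $G_j$ $(j\ge0)$ with $\mathrm{VCdim}(H|G_j)\le2^j$ and $1-\mu(G_j)=O(2^{-j\beta})$. Let $S_k$ be the union of those with $2^{j+1}-1\le k$, and use subadditivity.

Since $\tau(n)\le K_n(\mu)\le\tau(\lceil\sqrt n\rceil)+2/\sqrt n$, Theorem 5.3 shows that conditions 1 and 2 are equivalent.

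Assume condition 1, with sets $S_k$ and exponent $\beta$. If $\mathbf E\,\nu=\mu$, then
$$\mathbf E\sum_j2^{j\beta/2}\big(1-\nu(S_{2^j})\big)<\infty.$$
Almost surely, therefore, $1-\nu(S_k)=O(k^{-\beta/2})$. Discarding the $\nu$-null complement of $\bigcup_kS_k$ and applying Theorem 3.3 gives condition 3.

Now suppose that condition 1 fails. For each $j\ge1$ there are arbitrarily large $k$ with $\tau(k-1)\ge k^{-1/j}$. Put $k_0=1$ and choose such integers $k_j$ successively, so large that
$$k_j\ge2^{j^2},\qquad k_j\ge k_{j-1}^{\,j},\qquad k_j\ge8(k_0+\dots+k_{j-1}).$$
Let $\theta_j=2^{-j}k_j^{-1/j}$ and $\theta=\sum_j\theta_j<1$. Lemma 5.1 gives random shattered sets $T_j$ of size $k_j$ with $\theta_j\mathbf E\,U_{T_j}\le2^{-j}\mu$. Draw $w$ with law $(\mu-\sum_j\theta_j\mathbf E\,U_{T_j})/(1-\theta)$. Then
$$\nu=\sum_j\theta_jU_{T_j}+(1-\theta)\delta_w$$
has mean $\mu$.

Fix these sets and $w$, fix $j$, and let $n=\lceil k_j/2\rceil$. Choose a target by labelling $T_j$ with fair bits. Since $\sum_{i>j}\theta_i\le1/k_j$, with probability at least $1/2$ all training points lie in $\{w\}\cup T_1\cup\dots\cup T_j$. At least $k_j/2$ points of $T_j$ are unseen, and the labels on $\{w\}\cup T_1\cup\dots\cup T_{j-1}$ amount to at most $k_j/8$ bits. On this event, Lemma 5.2 shows that on average at least $k_j/16$ points of $T_j$ are mispredicted. Hence
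$$r_n(\nu)\ge\frac{\theta_j}{32}\ge\frac{(2n)^{-2/j}}{32}.$$
As $j$ is arbitrary, the final assertion follows. Polynomial $\nu$-learnability would give polynomial decay of $r_n(\nu)$, on taking $\delta=\epsilon$. So condition 3 fails. $\square$

The qualitative condition of Ben-David, Benedek and Mansour has an exact meaning too. For independent examples, van Handel [21] characterised uniform convergence under every distribution, and Hanneke, Moran and Thiessen [10] classified the rates attainable with distribution-dependent constants. For exchangeable examples, the dividing line is $X\sigma$-finite dimension.

**Theorem 5.5** *$H$ has $X\sigma$-finite dimension if and only if $M_n(\mu)\to0$ for every $\mu$.*

**Proof:** Give $X$ a Polish topology with the same Borel sets in which every member of $H_0$ is continuous [13, Section 13.A]. The shattered $k$-tuples then form an open set. Taking closures therefore preserves VC dimension, so the sets in the first part of Definition 3.2 may be taken Borel. If $H$ has $X\sigma$-finite dimension, it follows that $\tau(k)\to0$ for every $\mu$, and Theorem 5.3 gives $M_n(\mu)\to0$.

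Suppose that it does not. Let $O$ be the union of all open sets on which $H$ has $X\sigma$-finite dimension. Countably many of them cover $O$, so $O$ has the same property. Thus the closed set $F=X\setminus O$ is non-empty, and each of its non-empty relatively open subsets has infinite VC dimension.

Fix a complete compatible metric, and construct a tree of non-empty relatively open subsets of $F$, with root $F$. Inside each set at depth $j-1$, take $j$ shattered points. Its children are neighbourhoods of these points, of diameter at most $2^{-j}$, with disjoint closures contained in the parent. Choose them so small that any selection of one point from each is shattered.

A uniformly random branch converges to a point. Let $\mu$ be the law of this point, so that each of the $j!$ sets at depth $j$ has measure $1/j!$. A set $S$ meets at least $\mu(S)\,j!$ of them, and hence at least $\mu(S)\,j$ children of a single parent. Therefore $\mathrm{VCdim}(H|S)=\infty$ whenever $\mu(S)>0$. It follows that $\tau(k)=1$ for all $k$, and Theorem 5.3 gives $\liminf M_n(\mu)\ge1/44$. $\square$

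We end with an example showing that these converses need exchangeable samples or mixtures: dd-learnability alone does not imply $X\sigma$-finite dimension.

Divide $[0,1)$ at level $j$ into $j!$ equal half-open intervals, so that each interval at level $j-1$ has $j$ children. Let $H$ consist of all unions of children of a single interval. The counting argument just given shows that $\tau(k)=1$ for all $k$ under the uniform distribution. So $H$ does not have $X\sigma$-finite dimension.

Now let $\nu$ be any distribution and let $\epsilon>0$. Choose a finite set $E$ of atoms and a level $j$ such that $\nu(Q\setminus E)\le\epsilon/3$ for every interval $Q$ at that level. All but finitely many hypotheses lie inside one such $Q$. For these, put $h^-=h\cap E$ and $h^+=h^-\cup(Q\setminus E)$. For the others, put $h^-=h^+=h$. Only finitely many pairs $(h^-,h^+)$ occur.

If $h$ has error at least $\epsilon$ against a target $c$, then it disagrees with $c$ throughout $(h^-\setminus c^+)\cup(c^-\setminus h^+)$, a set of measure at least $\epsilon/3$. There are finitely many such sets, and a long enough independent sample meets all of them with probability at least $1-\delta$. Hence $H$ is dd-learnable.
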